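\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\hX}{\widehat{\mathcal{X}}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\TPT}[1]{\R^{#1}/\R\ones}
\newcommand{\dtr}{\mathrm{d}_{\mathrm{tr}}}
\newcommand{\fw}{\mathrm{FW}}
\newcommand{\mob}{\mathfrak{m}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}

\title{Identifiability in Inverse Fermat--Weber Problems for Polyhedral Gauges and Tropical Tree Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two data sets (finite measures with finite first moment) are \emph{indistinguishable} if their Fermat--Weber sets agree whenever the same finite weighted sample is added to both. We determine when this forces them to be equal. For a polyhedral gauge on $\R^d$, it does so exactly when the polar of the unit ball has a nonzero Hadwiger edge invariant. For the tropical one-infinity pseudonorm with a fixed bias on the Bergman fan of a loopless matroid of rank $r\geq2$, it does so exactly when the gauge is asymmetric or $r$ is even. Thus, under the tropical metric, Fermat--Weber sets in tree space identify every distribution of equidistant trees on $p\geq 3$ leaves if and only if $p$ is odd. For even $p$, the smallest sample that is not identified has $2^{p-2}-1$ distinct trees. For biases strictly between $0$ and $1$, we recover integer samples of binary trees, or of points of the tropical torus, from objective values in polynomial time, provided the gauge identifies all data or the sample is below the critical size.
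\end{abstract}

\noindent\textbf{Keywords:} Location problem, Inverse optimization, Tropical metric, Polyhedral gauge functions, Bergman fan, M\"obius inversion

\section{Introduction}\label{sec:intro}

A Fermat--Weber problem starts from a space $\X$, a distance $d$, and sites $v_1,\ldots,v_m\in\X$ with positive weights $w_i$. It returns the minimizers over $\X$ of
\[
f_\mu(x)=\sum_{i=1}^m w_i\,d(x,v_i),\qquad \mu=\sum_{i=1}^m w_i\delta_{v_i}.
\]
An \emph{inverse} problem starts from optimal locations and asks for the data. One optimal location is usually consistent with many weight vectors, so inverse formulations choose among them with a penalty. Behind any such formulation lies the question of how much optimal locations can reveal at all. Suppose that we may pool the unknown data with any known sample and observe the resulting Fermat--Weber set. Do these observations determine the data?

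For the Euclidean norm they do. This is a form of Koltchinskii's theorem that geometric quantiles characterize a distribution \cite{Koltchinskii}. For other norms, the question amounts to the uniqueness problem for potentials of measures, which Gorin and Koldobskii \cite{GK} related to the Fourier transform of the norm. The answer is known for the $\ell^q$ norms. In particular, $\ell^\infty$ on $\R^d$ has the uniqueness property exactly when $d$ is odd; see \cite{GK,KK}.

Tropical Fermat--Weber points were studied by Lin and Yoshida \cite{LY} for the tropical metric, and by Com\u{a}neci and Joswig \cite{CJ} for an asymmetric distance, with the aim of summarizing phylogenetic trees. The hybrid distance of \cite{SBYM} contains both and depends on a bias $\lambda\in[0,1]$. Cox and Curiel \cite{CC} found the points that reweighting can make optimal in the fully asymmetric case. Sabol and Yoshida \cite{SY} gave linear programs for inverse problems with general biases, and their work is our starting point. On the tropical torus with $\lambda\in\{0,1\}$, our question has a known positive answer. The objective is then essentially an expected maximum, as in discrete choice theory \cite{McFadden}, and Goldberg, Lock and Marmolejo-Coss\'io \cite{GLM} recover the sites, which for them are auction bids, from queries. These arguments do not cover a hybrid gauge, whose two parts can cancel. Nor do they, or the Fourier transform, apply directly to tree space, which is not a vector space and branches at every non-binary tree.

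We settle the question in two settings. For an arbitrary polyhedral gauge on $\R^d$, the data are determined if and only if the polar of the unit ball has a nonzero Hadwiger edge invariant (Theorem~\ref{thm:poly}). On the Bergman fan of a loopless matroid of rank $r\geq2$, a hybrid tropical gauge determines the data if and only if $\lambda\neq1/2$ or $r$ is even (Theorem~\ref{thm:fan}). Both statements concern all finite measures with finite first moment, and the second allows mass on the singular cones. For equidistant trees under the tropical metric, identifiability therefore holds exactly when the number of leaves is odd.

When identifiability fails on a Bergman fan, we show that every ambiguity is a limit of combinations of projected cubes, and that the smallest ambiguous sample has exactly $2^{r-1}-1$ sites (Theorem~\ref{thm:size}). Finally, for $0<\lambda<1$, we recover integer samples on the torus, and integer samples of binary trees, from objective values in polynomial time whenever one of these theorems guarantees uniqueness (Theorem~\ref{thm:alg}).

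\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$, $\#$ for cardinality, $\ones_K$ for the indicator vector of $K\subseteq[n]$, $\ones=\ones_{[n]}$, and $t_+=\max(t,0)$. For a vector $z$, $\max z$ is its largest coordinate. Inequalities and the floor function act coordinate-wise. The unit mass at $v$ is $\delta_v$.

\subsection{Polyhedral and Tropical Gauges}

A \emph{polyhedral gauge} on $\R^d$ is a function $\gamma(z)=\max_{q\in B^\circ}\langle q,z\rangle$, where $B^\circ$ is a polytope with the origin in its interior. Here $B^\circ$ is the polar of the unit ball, and $\gamma$ is a norm when $B^\circ=-B^\circ$. The distance from $x$ to $v$ is $\gamma(v-x)$.

\begin{definition}[Tropical One-Infinity Pseudonorm, \cite{SBYM,SY}]
For a \emph{bias} $\lambda\in[0,1]$, put $\alpha=(1-\lambda)n$ and $\beta=\lambda n$, and define
\[
\gamma^\lambda(z)=\alpha\max z+\beta\max(-z)+(2\lambda-1)\sum_{e=1}^n z_e .
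\]
\end{definition}

This is a polyhedral gauge on the tropical torus $\TPT{n}$, and $\gamma^\lambda(-z)=\gamma^{1-\lambda}(z)$. For $\lambda=1/2$ it induces $n/2$ times the \emph{tropical metric} $\dtr(x,v)=\max(v-x)+\max(x-v)$.

\subsection{Bergman Fans}

Throughout, $M$ is a loopless matroid on $[n]$ of rank $r\geq2$, with closure operator $\cl$. A flat is \emph{proper} if it is neither $\emptyset$ nor $[n]$.

\begin{definition}[Bergman Fan, \cite{AK}]
Let $\hX_M$ be the set of $x\in\R^n$ whose \emph{superlevel sets} $\{e:x_e\geq t\}$ are all flats. The \emph{Bergman fan} of $M$ is $\X_M=\hX_M/\R\ones$.
\end{definition}

The free matroid gives the whole torus, with $r=n$. For the graphic matroid of the complete graph $K_p$ we have $r=p-1$, and $-\X_M$ is the space of ultrametrics modulo $\R\ones$, that is, of equidistant trees on $p$ leaves \cite{AK}. The sign only exchanges $\lambda$ with $1-\lambda$, which affects none of our theorems. We therefore call this fan \emph{tree space}.

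\subsection{The Identification Problem}

Let $\X$ be either $\R^d$ with a polyhedral gauge $\gamma$, or $\X_M$ with $\gamma=\gamma^\lambda$. All measures below are finite Borel measures with finite first moment. A \emph{data set} is a non-negative measure on $\X$, and a \emph{sample} is a data set with finite support, whose atoms are its \emph{sites}. For a possibly signed measure $\nu$, put
\[
f_\nu(x)=\int\gamma(v-x)\,d\nu(v).
\]
The Fermat--Weber set $\fw(\mu)^*$ is the set of minimizers of $f_\mu$ over $\X$. For unweighted samples and the tropical metric, it is the intersection of $\X_M$ with the Fermat--Weber set in the torus \cite[Theorem 12]{CSTY}.

\begin{definition}
Data sets $\mu,\mu'$ are \emph{indistinguishable} if $\fw(\mu+\eta)^*=\fw(\mu'+\eta)^*$ for every sample $\eta$ in $\X$. The gauge is \emph{identifying} on $\X$ if indistinguishable data sets are always equal.
\end{definition}

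\begin{lemma}\label{lem:const}
Data sets $\mu,\mu'$ are indistinguishable if and only if $f_\mu-f_{\mu'}$ is constant on $\X$.
\end{lemma}
\begin{proof}
Sufficiency is clear. Suppose that $\mu,\mu'$ are indistinguishable.

First let $\X=\R^d$, and fix $x,q\in\R^d$. If $z$ is interior to the normal cone of a vertex of $B^\circ$, then the gradient of $\gamma(x+z-\cdot)$ at $x$ is minus that vertex. The vertices positively span $\R^d$, so some sample $\eta$ has $\nabla f_\eta(x)=-q$. Then $x\in\fw(\mu+\eta)^*$ if and only if $q\in\partial f_\mu(x)$. Hence $f_\mu$ and $f_{\mu'}$ have the same subdifferentials, and they differ by a constant.

Now let $\X=\X_M$. Every point is a non-negative combination of the vectors $\ones_F$ along a chain of proper flats. It thus suffices to prove constancy on a segment $I\subset\X$ from $x$ to $y=x+s\ones_F$, where $s>0$. Put $a=\gamma(\ones_F)$ and $b=\gamma(-\ones_F)$. Let $\ell(z)$ be the average of $z$ on $F$ minus its average off $F$. Bounding maxima by averages gives $\gamma(z)\geq a\ell(z)$ and $\gamma(z)\geq-b\ell(z)$. Therefore
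\[
\rho(z):=a\gamma(x-z)+b\gamma(y-z)\geq abs,
\]
with equality on $I$.

If $\alpha>0$, equality forces $x-z$ to attain its maximum everywhere off $F$, and $y-z$ to attain its maximum everywhere on $F$. This gives $z\in I$. If $\beta>0$, the same follows from the minima. Since $\rho$ is polyhedral and convex, $\rho-abs$ is at least a positive multiple of the distance to $I$.

Take $\eta=(Na+\tau)\delta_x+(Nb+\tau')\delta_y$ with $\tau,\tau'\geq0$. As $f_\mu$ is Lipschitz, for large $N$ the set $\fw(\mu+\eta)^*$ consists of the points $x+t\ones_F$ that minimize
\[
f_\mu(x+t\ones_F)+(\tau b-\tau'a)t,\qquad 0\leq t\leq s.
\]
The same holds for $\mu'$, and the slope $\tau b-\tau'a$ is arbitrary. So the restrictions of $f_\mu$ and $f_{\mu'}$ to $I$ have the same subdifferentials.
\end{proof}

On $\R^d$, the proof also shows that indistinguishability means equality of all \emph{geometric quantiles}, that is, of the sets of minimizers of $f_\mu-\langle q,\cdot\rangle$ for $q\in\R^d$.

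\section{Identification under Polyhedral Gauges}\label{sec:poly}

Let $P\subset\R^d$ be a polytope, $U=(u_1,\ldots,u_d)$ an orthonormal basis, and $s\in\{\pm1\}^d$. Maximize $\langle s_1u_1,\cdot\rangle$ over $P$, then $\langle s_2u_2,\cdot\rangle$ over the resulting face, and so on. This ends at a vertex $P_{sU}$.

\begin{definition}[Hadwiger Edge Invariant, \cite{Hadwiger}]
The number $H_U(P)$ is defined by
\begin{equation}\label{eq:had}
\sum_{s\in\{\pm1\}^d}s_1\cdots s_d\,P_{sU}=H_U(P)\,u_d .
\end{equation}
\end{definition}

Pairing the terms that differ only in $s_d$ shows that the sum is parallel to $u_d$, and that $H_U(P)$ is a signed sum of edge lengths. These numbers are among Hadwiger's invariants of scissors congruence under translations.

By \eqref{eq:had}, $H_U$ is translation invariant, positively homogeneous and Minkowski additive. Moreover,
\begin{equation}\label{eq:hadrules}
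H_U(-P)=(-1)^{d-1}H_U(P),\qquad H_U(P)=H_{U'}(P^+)-H_{U'}(P^-).
\end{equation}
In the second identity $d\geq2$, $U'=(u_2,\ldots,u_d)$, and $P^\pm$ are the faces in directions $\pm u_1$, translated into $u_1^\perp$. Taking $u_1$ normal to a facet shows inductively that a $d$-simplex has a nonzero invariant. If $\dim P<d$, all invariants vanish. Indeed, if $u_k$ is the last basis vector not orthogonal to a fixed normal of $P$, then $P_{sU}$ does not depend on $s_k$.

A \emph{difference operator} is a nonempty product $D$ of operators $\Delta_a G(z)=G(z+a)-G(z)$ with $a\neq\zeros$. We can write $DG(z)=\sum_b c_bG(z+b)$. The signed measure $c_D=\sum_bc_b\delta_b$ has total mass zero. It is nonzero, since its Fourier transform is a product of nonzero analytic functions. Note that
\begin{equation}\label{eq:cD}
f_{c_D}(x)=(D\gamma)(-x).
\end{equation}

The next lemma uses iterated jumps across hyperplanes. Koutschan, Ponomarchuk and Schicho \cite{KPS} use such jumps to decide when a piecewise linear function is a combination of maxima with few arguments, and the lemma is a variant of one direction of their Theorem III.5. Put $\zeta_s(t)=\sum_js_jt^ju_j$.

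\begin{lemma}\label{lem:jump}
Let $G$ be a vector-valued function on $\R^d$ that is locally constant off finitely many linear hyperplanes. Suppose that for every $U$ we have $\sum_ss_1\cdots s_d\,G(\zeta_s(t))=\zeros$ for all small $t>0$. Then $DG=\zeros$ almost everywhere for some difference operator $D$.
\end{lemma}
\begin{proof}
For $d=1$, $G$ is constant almost everywhere. For $d>1$, let $A$ be one of the hyperplanes, with unit normal $u_A$. The jump $J_A$ of $G$ across $A$ is a function of the same kind on $A$. Its alternating sum for a basis of $A$ equals that of $G$ for the same basis followed by $u_A$. By induction, a difference operator $D_A$ with steps in $A$ annihilates $J_A$.

The distributional derivative of $G$ is $\sum_A(J_A\otimes u_A)\,\mathrm{vol}_A$, so it is annihilated by $\prod_AD_A$. Hence $(\prod_AD_A)G$ is constant almost everywhere, and one more difference makes it zero.
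\end{proof}

\begin{theorem}\label{thm:poly}
For a polyhedral gauge $\gamma$ on $\R^d$, the following are equivalent.
\begin{enumerate}
\item[(i)] The gauge is identifying.
\item[(ii)] Any two indistinguishable samples are equal.
\item[(iii)] $H_U(B^\circ)\neq0$ for some orthonormal basis $U$.
\end{enumerate}
\end{theorem}
\begin{proof}
(iii)$\Rightarrow$(ii). For $z\in\R^d$, let $P$ be the face of $B^\circ$ maximizing $\langle z,\cdot\rangle$. Then $\nabla\gamma(z+\zeta_s(t))=P_{sU}$ for small $t>0$. If $z\neq\zeros$, then $\dim P<d$ and $H_U(P)=0$. So for a sample $\mu$, any point $x$, and all small $t>0$,
\[
-\sum_ss_1\cdots s_d\,\nabla f_\mu\bigl(x-\zeta_s(t)\bigr)=\mu(\{x\})\,H_U(B^\circ)\,u_d .
\]
Now apply Lemma~\ref{lem:const}.

(ii)$\Rightarrow$(iii). If all invariants vanish, Lemma~\ref{lem:jump} applies to $\nabla\gamma$. Then $D\gamma$ is constant for some $D$. By \eqref{eq:cD}, the positive and negative parts of $c_D$ are distinct indistinguishable samples.

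(ii)$\Rightarrow$(i). Triangulate the normal fan of $B^\circ$, choose a generator $a$ of each ray, and put $D=\prod_a\Delta_a^2$. In the coordinates $t_1,\ldots,t_d$ given by the generators of a maximal cone, $\gamma$ times the indicator of that cone is a linear combination of the functions
\[
(t_j)_+\prod_{k\neq j}1[t_k\geq0].
\]
A second difference in each coordinate gives these functions compact support. Thus $\kappa=D\gamma$ is continuous with compact support. It is nonzero by (ii) and \eqref{eq:cD}.

If $f_\nu$ is constant, then $\int\kappa(v-x)\,d\nu(v)=\sum_bc_bf_\nu(x-b)=0$ for all $x$. The Fourier transform of $\kappa$ is analytic, so it is nonzero on a dense set. The transform of $\nu$ vanishes on a dense set and is continuous. Hence $\nu=0$.

Finally, (i)$\Rightarrow$(ii) is trivial.
\end{proof}

\begin{corollary}\label{cor:poly}
Let $\gamma$ be a polyhedral gauge on $\R^d$.
\begin{enumerate}
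\item[(a)] For $d=2$, it is identifying if and only if $B^\circ$ has no center of symmetry.
\item[(b)] For even $d$, a norm is never identifying.
\item[(c)] For $d=3$, a norm is identifying if and only if $B^\circ$ is not a zonotope.
\item[(d)] For odd $d\geq3$, a norm is identifying if some facet of $B^\circ$ is a simplex.
\end{enumerate}
\end{corollary}
\begin{proof}
We use \eqref{eq:hadrules}. In the plane, the invariants are the differences of the lengths of opposite faces, which gives (a). The first identity gives (b). For a norm in odd dimension, $H_U(B^\circ)$ is twice the invariant $H_{U'}$ of the face in direction $u_1$. This gives (d). It also gives (c), since a $3$-polytope is a zonotope exactly when all its facets are centrally symmetric \cite[Section 7.3]{Ziegler}.
\end{proof}

\begin{remark}
For $\gamma^\lambda$ on $\TPT n$, the polytope $B^\circ$ is a translate of $\alpha\triangle+\beta(-\triangle)$, where $\triangle$ is the standard $(n-1)$-simplex. Its invariants are $(\alpha+(-1)^n\beta)H_U(\triangle)$. So $\gamma^\lambda$ fails to be identifying on the torus exactly when $n$ is odd and $\lambda=1/2$.
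\end{remark}

\section{Identification over Bergman Fans}\label{sec:fan}

From now on $\X=\X_M$, $\hX=\hX_M$ and $\gamma=\gamma^\lambda$. We call $(M,\lambda)$ \emph{exceptional} if $r$ is odd and $\lambda=1/2$. The first exceptional case for trees already shows what can go wrong.

\begin{example}\label{ex:four}
Record a tree with topology $(((1,2),3),4)$ by its distances from leaf $1$ to leaves $2,3,4$. Consider the unweighted samples
\[
V=\{(2,3,5),(1,4,5),(1,3,6)\},\qquad V'=\{(2,4,5),(2,3,6),(1,4,6)\}.
\]
The tropical distances from the star tree sum to $12$ for both samples, and those from $(2,3,5)$ sum to $4$ for both. By Lemma~\ref{lem:local} below, the sums agree at every equidistant tree, of any topology.
\end{example}

\subsection{Inversion at Regular Points}

Let $L=\hX\cap\Z^n$, ordered coordinate-wise. Its lattice structure was studied by Hirai \cite{Hirai}, and we verify the facts that we need. The set $\hX$ is closed under coordinate-wise minima, and under applying a non-decreasing function to all coordinates. In particular, each interval $[y,z]$ of $L$ is a finite lattice. Let $\mob$ be the M\"obius function of $L$.

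\begin{lemma}\label{lem:mob}
Let $y\leq z$ in $L$.
\begin{enumerate}
\item[(a)] $\mob(y,z)=0$ unless $z\leq y+\ones$.
\item[(b)] The interval $[y,y+\ones]$ is a geometric lattice of rank $r$. We have $(-1)^r\mob(y,y+\ones)\geq1$, with equality exactly when the interval is Boolean.
\end{enumerate}
\end{lemma}
\begin{proof}
If $x>y$, then $\min(x,y+\ones)>y$. So all atoms of $[y,z]$ lie below $\min(z,y+\ones)$. The M\"obius number of a finite lattice vanishes unless its top is the join of its atoms \cite[Section 3.9]{Stanley}. This proves (a).

Put $F_k=\{e:y_e\geq k\}$. A point $x\in[y,y+\ones]$ amounts to independent choices of flats $\{e:x_e\geq k\}$ between $F_k$ and $F_{k-1}$. So the interval is a product of intervals of flats, of total rank $r$. The inequality is Rota's sign theorem \cite{Rota}.

By Weisner's theorem, the absolute M\"obius number of a geometric lattice is at least the number of hyperplanes that miss a given atom. A simple matroid that is not free has an element missed by two hyperplanes. This gives the case of equality.
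\end{proof}

Call $y\in L$ \emph{regular} if $[y,y+\ones]$ is Boolean. In that case there is a partition $P_1,\ldots,P_r$ of $[n]$ such that the interval consists of the points $y_S=y+\sum_{i\in S}\ones_{P_i}$, $S\subseteq[r]$. On the torus every integer point is regular. In tree space the regular points are the integer binary trees. For any $M$, a point of $L$ with $r$ distinct coordinate values is regular.

For $y\in L$ and $v\in\hX$, put
\[
\theta_y(v)=\bigl(1-\dtr(y,v)\bigr)_+=\operatorname{Leb}\{t\in\R:\lfloor v+t\ones\rfloor=y\}.
\]

\begin{lemma}\label{lem:hat}
For $y\in L$ and $v\in\hX$,
\[
\theta_y(v)=-\sum_{z\in[y,y+\ones]}\mob(y,z)\max(z-v)=-\sum_{z\in[y-\ones,y]}\mob(z,y)\max(v-z).
\]
\end{lemma}
\begin{proof}
If finitely many numbers $c_z$ sum to zero, then for any reals $b_z$,
\begin{equation}\label{eq:steps}
\int_\R\sum_zc_z1[t<b_z]\,dt=\sum_zc_zb_z=-\int_\R\sum_zc_z1[t\geq b_z]\,dt .
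\end{equation}
The point $w=\lfloor v+t\ones\rfloor$ lies in $L$. By the definition of $\mob$ and Lemma~\ref{lem:mob}(a),
\[
1[w=y]=\sum_{z\in[y,y+\ones]}\mob(y,z)1[z\leq w]=\sum_{z\in[y-\ones,y]}\mob(z,y)1[w\leq z].
\]
Here $z\leq w$ means $t\geq\max(z-v)$, and $w\leq z$ means $t<1-\max(v-z)$. In each sum the coefficients add up to zero, so \eqref{eq:steps} applies.
\end{proof}

For regular $y$, define the \emph{projected cube} $Q_y=\sum_{S\subseteq[r]}(-1)^{\#S}\delta_{y_S}$, a signed measure on $\X$.

\begin{lemma}\label{lem:local}
For regular $y$ and any signed measure $\nu$ on $\X$,
\begin{equation}\label{eq:local}
\sum_{S\subseteq[r]}(-1)^{\#S}f_\nu(y_S)=-\bigl(\beta+(-1)^r\alpha\bigr)\int\theta_y\,d\nu .
\end{equation}
If $(M,\lambda)$ is exceptional, then $f_{Q_y}=0$ on $\X$. The positive and negative parts of $Q_y$ are then unweighted samples with $2^{r-1}-1$ sites each.
\end{lemma}
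\begin{proof}
We have $\mob(y,y_S)=(-1)^{\#S}$ and $\mob(y_S,y+\ones)=(-1)^{r-\#S}$. Apply the first identity of Lemma~\ref{lem:hat} at $y$ and the second at $y+\ones$, noting that $\theta_{y+\ones}=\theta_y$. The linear part of $\gamma$ drops out because $r\geq2$. This proves \eqref{eq:local}.

In the exceptional case the right side is zero and $\gamma$ is symmetric. Taking $\nu=\delta_x$ gives $f_{Q_y}(x)=0$. The terms $S=\emptyset$ and $S=[r]$ of $Q_y$ cancel in $\X$. The other $2^r-2$ points are distinct, and half of them carry each sign.
\end{proof}

\begin{remark}
On the torus we may translate and rescale \eqref{eq:local}, and apply it to each site separately. For the objective $f$ of \cite{SY}, in which site $i$ has its own bias, this gives, for $h>0$,
\[
\sum_{S\subseteq[n]}(-1)^{\#S}f(x+h\ones_S)=-\sum_iw_i\bigl(\beta_i+(-1)^n\alpha_i\bigr)\bigl(h-\dtr(x,v_i)\bigr)_+ .
\]
For even $n$ the coefficient is $nw_i$, so sites and weights can be read off without knowing the biases. In the flow formulation of \cite{SY}, a non-finite site contributes an affine function and two maxima over proper subsets of the coordinates. The alternating sum annihilates these terms. The formula therefore remains valid with the right side restricted to the finite sites.
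\end{remark}

To pass from lattice points to general measures, define for $h>0$
\[
\nu_h=\sum_{y\in L/\Z\ones}\Bigl(\int\theta_y(v/h)\,d\nu(v)\Bigr)\delta_{hy}.
\]
This is the image of $\nu\otimes\operatorname{Leb}|_{[0,1)}$ under $(v,t)\mapsto h\lfloor v/h+t\ones\rfloor$, a map that moves $v$ by less than $h$ in $\dtr$. Thus $\nu_h\to\nu$ against bounded Lipschitz functions as $h\to0$.

Represent each $v\in\X$ by the vector with coordinate sum zero. If $\nu$ has total mass zero, then $f_\nu=\alpha\Phi+\beta\Psi$, where
\[
\Phi(x)=\int\max(v-x)\,d\nu(v),\qquad\Psi(x)=\int\max(x-v)\,d\nu(v).
\]
Both functions are invariant under adding multiples of $\ones$ to $x$.

\begin{lemma}\label{lem:pure}
Let $\nu$ be a signed measure on $\X$ of total mass zero. If $\Phi$ or $\Psi$ is constant on $L$, then $\nu_1=0$. If $\Phi$ or $\Psi$ is constant on $\X$, then $\nu=0$.
\end{lemma}
\begin{proof}
Integrating Lemma~\ref{lem:hat} gives the first claim. Constancy on the fan $\X$ is preserved when $\nu$ is dilated, so it gives $\nu_h=0$ for all $h$.
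\end{proof}

\subsection{Behavior at Infinity}

At a point that is not regular, the two M\"obius sums in Lemma~\ref{lem:hat} are no longer proportional. We therefore need another way to separate $\Phi$ from $\Psi$. The next lemma does this at infinity.

For a proper flat $F$, put
\[
\Phi_F(x)=\int\max_{e\notin F}(v_e-x_e)\,d\nu(v),\qquad\Psi_F(x)=\int\max_{e\in F}(x_e-v_e)\,d\nu(v).
\]
If $f_\nu$ is constant on $\X$, then $\nu$ has total mass zero, because $f_\nu(t\ones_F)/t\to\nu(\X)\gamma(-\ones_F)$ as $t\to\infty$.

\begin{lemma}\label{lem:infty}
Let $r\geq3$ and $0<\lambda<1$, and let $f_\nu$ be constant on $\X$. There are numbers $\phi,\psi$ with $f_\nu=\alpha\phi+\beta\psi$ such that $\Phi_F(x)=\phi$ and $\Psi_F(x)=\psi$ whenever $F$ is a proper superlevel set of $x\in\hX$.
\end{lemma}
\begin{proof}
Let $C$ be the value of $f_\nu$. For $x$ and $F$ as in the statement, $x+t\ones_F\in\hX$ for $t\geq0$. As $t\to\infty$, dominated convergence and $\nu(\X)=0$ give $\Phi(x+t\ones_F)\to\Phi_F(x)$ and $\Psi(x+t\ones_F)\to\Psi_F(x)$. Hence $\alpha\Phi_F(x)+\beta\Psi_F(x)=C$.

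Suppose that $F$ is also a superlevel set of $x'\in\hX$. For large $t$, the vector equal to $x+t\ones$ on $F$ and to $x'$ off $F$ lies in $\hX$ and has $F$ as a superlevel set. Therefore $\alpha\Phi_F(x')+\beta\Psi_F(x)=C$. It follows that $\Phi_F(x)$ is a number $\phi_F$ that does not depend on $x$.

For proper flats $F\subsetneq G$, take $x=\ones_F+t\ones_G$ and let $t\to\infty$. Then $\Phi_F(x)\to\Phi_G(\ones_G)$, so $\phi_F=\phi_G$. Every proper flat contains a flat of rank one. As $r\geq3$, any two flats of rank one lie in a common proper flat. So all the $\phi_F$ equal one number $\phi$, and we put $\psi=(C-\alpha\phi)/\beta$.
\end{proof}

\subsection{The Uniqueness Theorem}

Under the hypotheses of Lemma~\ref{lem:infty}, define
\[
g=\frac{\Phi-\phi}{\beta}=\frac{\psi-\Psi}{\alpha}\quad\text{on }\hX .
\]
The next lemma is the main step. We truncate the data to a box and count the mass at one point in two ways. Lemma~\ref{lem:infty} makes the boundary terms vanish, and an extremal argument in the finite box does the rest.

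\begin{lemma}\label{lem:key}
Let $r\geq3$ and $0<\lambda<1$, and let $f_\nu$ be constant on $\X$. If $g(y)\neq0$ for some $y\in L$, then $(M,\lambda)$ is exceptional and $y$ is regular.
\end{lemma}
\begin{proof}
For an integer $K\geq0$, let $L_K$ be the interval $[\zeros,K\ones]$ of $L$. Fix $K\geq1$. For $v\in\hX$, obtain $w(t)\in L_K$ from $\lfloor v+t\ones\rfloor$ by raising negative coordinates to $0$ and lowering coordinates above $K$ to $K$. Fix $x\in L_K\setminus\{\zeros,K\ones\}$ and put $N(v)=\operatorname{Leb}\{t:w(t)=x\}$.

For $z\in[\zeros,x]$, the inequality $w(t)\leq z$ means $t<1-\max_{e:z_e<K}(v_e-z_e)$. For $z\in[x,K\ones]$, the inequality $z\leq w(t)$ means $t\geq\max_{e:z_e>0}(z_e-v_e)$. Both index sets are nonempty. M\"obius inversion in $L_K$ and \eqref{eq:steps} give
\begin{align*}
N(v)&=-\sum_{z\in[\zeros,x]}\mob(z,x)\max_{e:z_e<K}(v_e-z_e)\\
&=-\sum_{z\in[x,K\ones]}\mob(x,z)\max_{e:z_e>0}(z_e-v_e).
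\end{align*}
Integrate against $\nu$. In the first sum, the maximum integrates to $\phi+\beta g(z)$ if $z\in L_{K-1}$. Otherwise it integrates to $\phi$, by Lemma~\ref{lem:infty} with $F=\{e:z_e=K\}$. In the second sum, it integrates to $\psi-\alpha g(z)$ if $z-\ones\in L_{K-1}$. Otherwise it integrates to $\psi$, by the same lemma with $F=\{e:z_e>0\}$.

The constants drop out, since the coefficients of each sum add up to zero. Using Lemma~\ref{lem:mob}(a) and $g(y+\ones)=g(y)$, we obtain
\begin{equation}\label{eq:box}
\sum_{y\in L_{K-1}\cap[x-\ones,x]}c(x,y)\,g(y)=0,\qquad c(x,y)=\beta\,\mob(y,x)+\alpha\,\mob(x,y+\ones).
\end{equation}

Let $Z$ be the set of $y\in L$ with $g(y)\neq0$ for which the conclusion fails. It is invariant under $\Z\ones$. If $(M,\lambda)$ is exceptional and $y$ is regular, then $c(x,y)=0$ for all $x\in[y,y+\ones]$. So \eqref{eq:box} remains true with $y$ restricted to $Z$.

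Suppose that $\zeros\in Z$. Taking $K=1$ gives $c(x,\zeros)=0$ for all $x$ strictly between $\zeros$ and $\ones$ in $L$. Summing over these $x$ yields $(\alpha+\beta)(1+\mob(\zeros,\ones))=0$. By Lemma~\ref{lem:mob}(b), $r$ is odd and $\zeros$ is regular. For an atom $x$ we now have $0=c(x,\zeros)=\alpha-\beta$. This contradicts $\zeros\in Z$.

Suppose next that $\zeros\notin Z$ but $Z\neq\emptyset$. Choose $K$ such that $Z\cap L_{K-1}$ is nonempty. Let $y$ be a minimal and $y'$ a maximal element of this finite set. Neither is a multiple of $\ones$, so \eqref{eq:box} applies with $x=y$ and with $x=y'+\ones$. In each case only one term survives, giving
\[
\beta+\alpha\,\mob(y,y+\ones)=0,\qquad\beta\,\mob(y',y'+\ones)+\alpha=0 .
\]
Thus $\beta/\alpha$ and $\alpha/\beta$ are both positive integers. Hence $\alpha=\beta$ and $\mob(y,y+\ones)=-1$. By Lemma~\ref{lem:mob}(b), $r$ is odd and $y$ is regular, which contradicts $y\in Z$. We conclude that $Z$ is empty.
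\end{proof}

\begin{theorem}\label{thm:fan}
Let $M$ be a loopless matroid of rank $r\geq2$, and let $\lambda\in[0,1]$.
\begin{enumerate}
\item[(a)] The gauge $\gamma^\lambda$ is identifying on $\X_M$ if and only if $r$ is even or $\lambda\neq1/2$. In particular, the tropical metric is identifying on the space of equidistant trees with $p\geq3$ leaves if and only if $p$ is odd.
\item[(b)] If $r$ is odd and $\lambda=1/2$, the difference of two indistinguishable data sets is a limit, against bounded Lipschitz functions, of locally finite linear combinations of dilated projected cubes.
\end{enumerate}
\end{theorem}
\begin{proof}
In the exceptional case, Lemmas~\ref{lem:const} and~\ref{lem:local} show that the gauge is not identifying. Assume that $(M,\lambda)$ is not exceptional and that $f_\nu$ is constant on $\X$. Then $\nu$ has total mass zero. The hypothesis is invariant under dilation, so it suffices to prove $\nu_1=0$.

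If $\lambda\in\{0,1\}$, then $\Phi$ or $\Psi$ is constant, and Lemma~\ref{lem:pure} applies. If $r=2$, every $y\in L\setminus\Z\ones$ is regular. By \eqref{eq:local}, $\nu_1$ is then supported at the origin, and it has total mass zero. In all other cases Lemma~\ref{lem:key} gives $g=0$ on $L$, and Lemma~\ref{lem:pure} applies again. This proves (a).

For (b), let $\nu$ be the difference. Lemma~\ref{lem:hat} gives $\int\theta_x\,d\nu=-\beta\sum_{y\in[x-\ones,x]}\mob(y,x)g(y)$. By Lemma~\ref{lem:key}, only regular $y$ contribute. Hence
\[
\nu_1=-\beta\sum_{y\in L/\Z\ones\ \text{regular}}g(y)\,Q_y .
\]
Dilation gives a corresponding expression for each $\nu_h$.
\end{proof}

Sabol and Yoshida \cite{SY} propose studying tropical attraction/repulsion problems, in which weights may have either sign. Theorem~\ref{thm:fan} shows how general these problems are.

\begin{corollary}\label{cor:dense}
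The objectives $\sum_iw_i\gamma^\lambda(v_i-\cdot)$, with finitely many $v_i\in\X_M$ and $w_i\in\R$, are uniformly dense in the continuous functions on every compact subset of $\X_M$ if and only if $(M,\lambda)$ is not exceptional.
\end{corollary}
\begin{proof}
By the Hahn--Banach and Riesz theorems, density fails exactly when some nonzero signed measure $\sigma$ of compact support annihilates all these objectives. This says that $f_\sigma=0$ on $\X$ for the bias $1-\lambda$. Theorem~\ref{thm:fan} excludes this outside the exceptional case. In that case, $\sigma=Q_y$ is an example.
\end{proof}

\section{Recovering Finite Samples}\label{sec:finite}

For nonempty $J\subseteq[n]$, the \emph{marginal} $\pi_J\nu$ is the image of $\nu$ in $\TPT J$. We reach marginals through the following construction.

Given $a\in\R^J$ and $c<\min_ja_j$, let $\bar a\in\hX$ be the vector whose superlevel set at $t$ is $\cl\{j\in J:a_j\geq t\}$ for $t>c$, and is $[n]$ for $t\leq c$. Its coordinates lie between $\min_ja_j$ and $\max_ja_j$ on $\cl J$, and equal $c$ elsewhere. Since superlevel sets are flats, a point of $\hX$ dominates $a$ on $J$ if and only if it dominates $\bar a$ on $\cl J$. Applied to $v+t\ones$, this gives
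\begin{equation}\label{eq:closure}
\max_{e\in\cl J}(\bar a_e-v_e)=\max_{j\in J}(a_j-v_j)\qquad\text{for all }v\in\hX .
\end{equation}

\subsection{The Smallest Ambiguous Samples}

Signed configurations with vanishing projections are known in tomography as switching components \cite{Gardner}. We need their exact minimum size for the coordinate directions of the torus.

\begin{lemma}\label{lem:xray}
Let $r\geq3$, and let $\sigma\neq0$ be a finitely supported signed measure on $\TPT r$ whose marginals on all $(r-1)$-element sets vanish. Then $\sigma$ has at least $2^{r-1}-1$ positive atoms.
\end{lemma}
\begin{proof}
Call a finitely supported signed measure on $\R^k$ \emph{balanced} if every axis-parallel line has mass zero. If it is nonzero, every coordinate takes at least two values on its support, and each slice obtained by fixing a coordinate is balanced. By induction, it has at least $2^{k-1}$ positive atoms. If $k\geq2$ and it has fewer than $3\cdot2^{k-2}$, then every coordinate takes exactly two values. The measure is then a \emph{box}, meaning a multiple of the alternating measure on the vertices of an axis-parallel box.

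Put $k=r-2$, and represent points as $(u,s,0)$ with $u\in\R^k$. The slices $\sigma_s$ with fixed $s$ are balanced. Let $T^s$ denote translation by $-s\ones$ in $\R^k$. Forgetting either of the last two coordinates gives
\begin{equation}\label{eq:slices}
\sum_s\sigma_s=0,\qquad\sum_sT^s\sigma_s=0 .
\end{equation}
For $a\neq0$, the operator $T^a-1$ is injective on finitely supported measures. So there are at least three nonzero slices, which settles $r=3$.

Let $k\geq2$. Four nonzero slices give at least $2^{k+1}=2^{r-1}$ positive atoms. So do three slices of which two are not boxes. It remains to treat three slices $\sigma_{s_0},\sigma_{s_1},\sigma_{s_2}$, of which the last two are boxes. With $a=s_1-s_0$ and $b=s_2-s_0$, \eqref{eq:slices} gives
\[
(T^a-1)\sigma_{s_1}=-(T^b-1)\sigma_{s_2}.
\]
The convex hull of the support of each side is the Minkowski sum of a box and a segment parallel to $\ones$. Comparing edges in that direction gives $|a|=|b|$. Thus $b=-a$, and injectivity gives $\sigma_{s_2}=T^a\sigma_{s_1}$.

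These two boxes share at most one vertex, since the translation changes every coordinate. Hence $\sigma_{s_0}=-\sigma_{s_1}-\sigma_{s_2}$ has at least $2^k-1$ positive atoms. The total is at least $2\cdot2^{k-1}+2^k-1=2^{r-1}-1$.
\end{proof}

\begin{lemma}\label{lem:marg}
Let $r\geq3$, and let $\nu\neq0$ be a signed measure on $\X_M$ with $\pi_J\nu=0$ for all $J$ of rank less than $r$. Then $\pi_B\nu\neq0$ for some basis $B$, and the support of the positive part of $\nu$ has at least $2^{r-1}-1$ points.
\end{lemma}
\begin{proof}
The marginals on at most two coordinates vanish. So $\nu$ has total mass zero, and $\int v_e\,d\nu$ does not depend on $e$. Given $x\in\hX$, choose a basis $B$ that contains a basis of every superlevel set of $x$. Then $x=\bar a$ for $a=x|_B$. By \eqref{eq:closure}, for $e\in B$,
\[
\Psi(x)=\int\max_{j\in B}\bigl(x_j-(v_j-v_e)\bigr)\,d\nu-\int v_e\,d\nu .
\]
If all $\pi_B\nu$ vanished, $\Psi$ would be constant, and Lemma~\ref{lem:pure} would give $\nu=0$.

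So let $\sigma=\pi_B\nu\neq0$. We may assume that $\nu^+$ has finite support. Then so does $\sigma^+\leq\pi_B\nu^+$. The measure $\sigma^-$ has the same two-coordinate marginals as $\sigma^+$, so its support is finite too. Now apply Lemma~\ref{lem:xray}.
\end{proof}

\begin{theorem}\label{thm:size}
Let $(M,\lambda)$ be exceptional. A sample with at most $2^{r-1}-2$ sites is indistinguishable from no other data set. There are two disjoint, indistinguishable, unweighted samples with $2^{r-1}-1$ sites each. For trees with an even number $p\geq4$ of leaves, these samples have $2^{p-2}-1$ trees each, and all the trees can be chosen binary with the same topology.
\end{theorem}
\begin{proof}
Let $\mu\neq\mu'$ be indistinguishable, and put $\nu=\mu-\mu'$. Let $J$ have rank less than $r$. By \eqref{eq:closure} and Lemma~\ref{lem:infty} with $F=\cl J$, we have $\int\max_{j\in J}(a_j-v_j)\,d\nu=\psi$ for every $a\in\R^J$. If $\#J\geq2$, Lemma~\ref{lem:pure} for the free matroid on $J$ gives $\pi_J\nu=0$. For $\#J=1$, this holds because $\nu$ has total mass zero. Since $\nu^+\leq\mu$, Lemma~\ref{lem:marg} proves the first claim.

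Lemma~\ref{lem:local} supplies the two samples. If $y$ takes the $r$ values $2,4,\ldots,2r$, then all $y_S$ have the same complete flag of superlevel sets. For trees, they therefore have the same binary topology.
\end{proof}

\begin{remark}
On tree space, the ambiguity depends on restricting the objective to trees. Suppose that $\nu$ is supported on trees with $p\geq4$ leaves, $\lambda=1/2$, and $f_\nu$ is constant on the entire torus. The preceding proof, applied to the free matroid, shows that all marginals on proper subsets of $[n]$ vanish. These subsets include the spanning trees of $K_p$, so $\nu=0$ by Lemma~\ref{lem:marg}.
\end{remark}

\subsection{A Recovery Algorithm}

Formula \eqref{eq:local} has $2^r$ terms. Small samples can be recovered from their marginals without it, while for large samples $2^r$ is polynomial in the sample size. The first step below adapts the procedure of \cite{GLM}, which finds one atom by binary search and then removes it.

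\begin{theorem}\label{thm:alg}
Let $\X$ be the torus with $n\geq3$ or tree space with $p\geq4$, and let $\lambda\in(0,1)$ be rational. Let $\mu$ be a sample with rational weights and $m$ sites represented in $\{0,\ldots,R\}^n$, where $\lambda$ and the integer $R\geq2$ are known. In tree space, assume that the sites are binary trees. If $(M,\lambda)$ is exceptional, assume that $m\leq2^{r-1}-2$.

Then $\mu$ can be computed from $\operatorname{poly}(m,n,\log R)$ evaluations of $f_\mu$ at integer points of $\X$. The running time is polynomial in $m$, $n$, $\log R$ and the encoding lengths of $\lambda$ and the weights.
\end{theorem}
\begin{proof}
\emph{Marginals.} Let $J$ have rank less than $r$, and put $F=\cl J$. For integer $a\in[-R,R]^J$, form $\bar a$ with $c=-2R$. For each site $v$, the maximum of $v-\bar a$ is attained off $F$, and that of $\bar a-v$ is attained on $F$. With $W=\sum_iw_i$, \eqref{eq:closure} gives
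\[
f_\mu(\bar a)=\beta G(a)-(2\lambda-1)W\sum_e\bar a_e+C_J,\qquad G(a)=\sum_iw_i\max_{j\in J}(a_j-v_{ij}),
\]
where $C_J$ does not depend on $a$. Changing $a$ from $\zeros$ to $\ones$ increases $f_\mu(\bar a)$ by $W\gamma(-\ones_F)$, which reveals $W$. We can therefore evaluate differences of $G$.

Fix $e\in J$ and take $a_e=0$. By integrality, $G(a+\ones_e)-G(a)$ is the total weight of the sites with $v_j-v_e\geq a_j$ for all $j\in J$. Binary search in successive coordinates finds the lexicographically largest atom of $\pi_J\mu$, and the count at that atom is its weight. Subtract its contribution from later counts and repeat. This computes $\pi_J\mu$ with $O(mn\log R)$ evaluations.

\emph{Candidates.} A point of the torus is determined by its two images that omit coordinate $1$ or coordinate $2$. A tree is determined by its three images that omit all pairs containing leaf $1$, leaf $2$ or leaf $3$. In both cases the coordinate sets have rank less than $r$, cover $[n]$, and intersect pairwise. Combining atoms of these marginals, and keeping the regular points of $L$, gives a set $C\subset\X$ of at most $m^3$ candidates that contains all the sites.

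\emph{Weights when $\#C\leq2^{r-2}$.} Fix a coordinate $e$. While several candidates remain, choose $j$ such that $v_j-v_e$ is not constant on them, and keep those with a least frequent value. After at most $r-2$ rounds one candidate remains. It is separated from the others by a set $J$ of at most $r-1$ coordinates. Its weight is read from $\pi_J\mu$, after subtracting the weights already found. Delete it from $C$ and repeat.

\emph{Weights when $\#C>2^{r-2}$.} Now $2^r<4m^3$. For integer $v$, $\theta_y(v)$ is $1$ if $v=y$ in $\X$ and $0$ otherwise. So if $(M,\lambda)$ is not exceptional, \eqref{eq:local} gives the weight of each candidate.

In the exceptional case, compute the marginals on all hyperplanes of $M$. There are $r$ of these for the torus and $2^r-1$ for tree space. Use linear programming to find non-negative weights on $C$ with these marginals. By Lemma~\ref{lem:marg} and the bound on $m$, the only solution is $\mu$.
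\end{proof}

\section{Discussion}\label{sec:discussion}

We have determined when Fermat--Weber sets, observed after pooling with known samples, identify data with finite first moment. For polyhedral gauges on $\R^d$ the criterion is a scissors congruence invariant. For hybrid tropical gauges with a common bias on Bergman fans, the only obstruction is the symmetric gauge in odd rank.

For an even number of leaves, this limits every method that sees a distribution of trees only through its mean tropical distances to trees. Such a method cannot separate the samples of Example~\ref{ex:four}. Any bias other than $1/2$ removes the ambiguity, and samples with fewer than $2^{p-2}-1$ distinct trees are never affected.

Several questions remain open. Our algorithm assumes exact objective values and, in tree space, binary sites, although the uniqueness theorem allows non-binary ones. Stability estimates near the singular cones would be needed for noisy observations. It would also be interesting to extend Theorem~\ref{thm:fan} to tropical linear spaces that are not fans, and to the squared distance used for Fr\'echet means.

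\end{document}
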